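# Fair Division by Committee: Nash Welfare with Independent Hidden Endowments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner may know what people want without knowing how well off they already are. Miller, Advani, Kanich, Zuck and Kash model this with endowments that are visible only locally. They show that central planning and local exchange can each be arbitrarily bad for Nash welfare, and that a mixture beats both on special instances. We prove a general guarantee for a mixture.

Suppose that the planner knows the additive valuations and the distributions of the endowments, that endowments are independent, and that no single good is worth more to an agent than $\rho$ times her endowment. The planner gives each good to a committee, together with a decision rule. Each committee sees only its members' endowments and awards the good to one of them. We show that committees whose size depends only on $\rho$ and $\varepsilon$ lose at most $\min\{1/\mathrm e,\ln(1+\rho)\}+\varepsilon$ in expected logarithmic Nash welfare per agent, relative to the fully informed optimum. If decisions may be coordinated across goods, fixed lists of $\mathrm{poly}(\ln(2+\rho)/\varepsilon)$ candidates per good reduce the loss to $\varepsilon$. For uncoordinated committees of any fixed size, a constant loss is unavoidable even when $\rho=2$. Our guarantees are existence results and place no limit on computation.

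## 1 Introduction

Programs that distribute aid often split the work between an agency and the community it serves [8]. The agency sees the whole pattern of supply and demand, while neighbors see who is in need. Miller et al. [19] brought this division of knowledge into fair division. Each of their agents has an *endowment* of utility that cannot be transferred and that the planner cannot observe. They compare three approaches.

- *Central planning* optimizes globally but may serve the wrong people.
- *Local exchange* uses the endowments but treats each good by one myopic rule.
- *A hybrid* starts from the planner's allocation and allows a little exchange.

Their theorem on the hybrid concerns $n$ identical goods and $n$ agents with identical valuations, and their simulations suggest that the benefit is broader. This raises a basic question: can a planner arrange matters so that small groups, each acting on its own knowledge, compete with someone who knows everything?

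There is reason for doubt. One agent's endowment can alter the optimal allocation along a chain that passes through the entire population. Moreover, all goods may be different, so there need be no large market in which fluctuations average out. We show that the answer is nevertheless yes, up to a small constant factor, when endowments are independent and single goods have bounded value relative to them.

### 1.1 Overview of the Model and Contributions

Our planner knows the additive valuations and the distribution of the endowments. She appoints a *committee* for each good and tells it how to choose a recipient from its members' endowments. Committees may overlap, but they do not communicate. The *loss* of a rule is its expected shortfall in logarithmic Nash welfare per agent. A loss of $\lambda$ corresponds to a factor $\mathrm e^{\lambda}$ in the geometric mean of the utilities.

The table gives worst-case losses when endowments are independent and each good is worth at most $\rho$ times an endowment. Here $Q=\ln(2+\rho)/\varepsilon$.

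| Rule | Group size per good | Worst-case loss |
|---|---|---|
| Planner alone (Example 1) | $1$ | at least $\max\{1/\mathrm e,\frac14\ln(1+\rho)\}$ |
| Decentralized solution of [19] (Example 2) | $n$ | unbounded |
| Coordinated shortlists (Theorem 1) | $Q^{O(1)}$ | at most $\varepsilon$ |
| Committees (Theorem 2) | $\exp(Q^{O(1)})$ | at most $\min\{1/\mathrm e,\ln(1+\rho)\}+\varepsilon$ |

Theorem 2 is the main result. Its committee size is large, but it does not depend on the number of agents, the number of goods, or their total value. The factor $\mathrm e^{1/\mathrm e}\approx1.445$ is that of the classical centralized algorithm with full information [4]. When goods are small, committees are nearly optimal, whereas neither pure approach is.

Section 4 gives three limits. Committee size must grow with $\rho$ and $1/\varepsilon$. Independence cannot simply be dropped. Finally, no fixed committee size brings the loss below an absolute constant (Theorem 3), so coordination across goods has real value.

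### 1.2 Related Work

Ramezani and Endriss [21] show that reaching maximum Nash welfare through improving deals may require a deal among all agents. Arrow and Radner [2] show that limited communication is asymptotically optimal in large teams that share a fixed number of divisible resources. Our goods are indivisible and of arbitrarily many kinds.

The factor $\mathrm e^{1/\mathrm e}$ is due to Barman et al. [4], and Viswanathan [24] recently improved it in the centralized setting. Our relaxation and rounding follow the approach of Cole and Gkatzelis [7], Feng and Li [13], and Feng et al. [12], with the buckets of Shmoys and Tardos [23]. Kell and Sun [17] give centralized algorithms for agents whose initial utility is comparable to their favorite good.

*Sparsification.* The closest technical work concerns stochastic matching. Behnezhad et al. [6] showed that a fixed subgraph of bounded degree nearly preserves a maximum matching under independent edge failures. Later work improves the degree [3, 5] and treats independent vertex arrivals [1]. From this literature we take the split into frequent and rare edges, and the idea of decorrelating the optimum before rerouting the rare ones.

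Theorem 1 is a counterpart for the exact integral Nash optimum, with a nonlinear objective and bundles of any size. Such counterparts can fail for nonlinear objectives [9]. We decorrelate by a change of measure of small relative entropy, an idea related to Eldan's decompositions [11]. A sparsifier still leaves a global problem to be solved once the uncertainty is resolved. Theorems 2 and 3 concern removing that step, which is the sense of decentralization in team theory [2, 10].

## 2 Model and Problem Setup

There are $n$ agents and a finite set $G$ of goods. Agent $i$ has a nonnegative additive valuation $v_i$ and a random endowment $e_i>0$. As in [19], the Nash welfare of an allocation $A$ is
$$\mathcal{NW}(A,e)=\sum_i\ln\bigl(e_i+v_i(A_i)\bigr).$$
Let $A^{\rm OPT}(e)$ be a maximizer. All ties are broken in a fixed way. We ignore goods that nobody values. Proofs may leave goods unallocated, since handing them out cannot lower welfare.

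**Definition 1 (bounded instance).** An instance is *$\rho$-bounded* if $v_i(g)\le\rho e_i$ almost surely, for all $i$ and $g$.

This restricts single goods only. The ratio $v_i(G)/e_i$, which governs the guarantee for local exchange in [19], may be arbitrarily large.

**Definition 2 (loss).** The *loss* of a rule $e\mapsto A(e)$ is
$$\frac1n\,\mathbb E\bigl[\mathcal{NW}(A^{\rm OPT}(e),e)-\mathcal{NW}(A(e),e)\bigr].$$

### 2.1 Centralized and Decentralized Allocation

A *centralized* rule picks an allocation from the valuations and the distribution of $e$, without seeing $e$. The *decentralized solution* of [19] gives each good $g$ to an agent maximizing $v_i(g)/e_i$.

### 2.2 Hybrid Allocation

**Definition 3 (committee rule).** A *committee rule of size $k$* specifies, for each good $g$, a set $C_g$ of at most $k$ agents and a function that maps $(e_i)_{i\in C_g}$ to a recipient in $C_g$.

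The sets and functions are chosen before $e$ is drawn. Centralized rules are the case $k=1$, and the decentralized solution is one rule with $k=n$. As in [19], agents follow the rule altruistically and the planner has unlimited computing power. Randomness independent of $e$ does not help, because its outcome can be fixed by averaging.

We also consider *shortlists*. These are sets $H_g$ of agents, again chosen before $e$ is drawn. An allocation *respects* them if each allocated good $g$ goes to a member of $H_g$. The choice among the members may depend on all of $e$.

## 3 Social Welfare Trade-offs

We begin by showing that neither kind of knowledge suffices alone. In examples, a *poor* agent has endowment $1/\rho$. A *rich* agent has an endowment so large that her effect on the loss is negligible.

**Example 1 (the planner alone).** There are $m$ goods, each worth $1$ to everybody. Each agent is independently poor with probability $\pi$ and otherwise rich.

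Take $m=n/2$ and $\pi=1/2$. A fixed allocation adds at most $\frac n4\ln(1+\rho)$ to expected welfare, while the optimum adds $(\frac n2-o(n))\ln(1+\rho)$. The loss is at least $\frac14\ln(1+\rho)-o(1)$.

Now let $m\to\infty$. By concavity, a fixed allocation adds at most $\pi n\ln(1+\rho m/n)$, while the optimum divides the goods evenly among the poor. For large $n$ the least possible loss tends to $\pi\ln(1/\pi)$. This equals $1/\mathrm e$ at $\pi=1/\mathrm e$, however small $\rho$ is.

**Example 2 (local decisions alone).** Following [19], let all goods be worth $1$, let agent 1 have endowment $1/\rho$, and let the others have $2/\rho$. The decentralized solution gives everything to agent 1. Its loss is unbounded as the number of goods grows.

Committees drawn without regard to valuations also fail. Match $n$ goods to $n$ poor agents at random, and let each good be worth $1$ to its partner only. Committees of size $k$ then lose at least $(1-k/n)\ln(1+\rho)$ on average.

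### 3.1 Scales and Buckets

For the rest of this section, fix a $\rho$-bounded instance with independent endowments. For $\delta\in(0,1/4]$, put
$$\bar\rho=\max\{1,\rho\},\qquad \Lambda=\ln(1+\bar\rho/\delta^3).$$
All implied constants are absolute. We call a quantity *polynomial* if it is at most $(\Lambda/\delta)^{O(1)}$.

We prove both theorems with error $O(\delta\Lambda)$. For $\varepsilon\le1/2$, taking $\delta$ to be a small constant times $\varepsilon/\ln(3\bar\rho/\varepsilon)$ makes this error at most $\varepsilon$. Polynomial quantities are then at most $(\ln(2+\rho)/\varepsilon)^{O(1)}$.

We first replace Nash welfare by a sum of bounded terms. Let $t_i=v_i(A_i^{\rm OPT}(e))$ and $u_i=e_i+t_i$. Choose $b_i>0$ with $\Pr(u_i<b_i)\le\delta\le\Pr(u_i\le b_i)$, and define
$$c_i=\mathbb E\,t_i,\qquad f_i=\frac{\delta^2c_i}{\bar\rho},\qquad \ell_i=\max\{f_i,\delta b_i\},\qquad p_g=\min\Bigl\{1,\max_i\frac{v_i(g)}{\ell_i}\Bigr\}.$$
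The planner knows all these numbers. Agent $i$'s *gain* from value $z$ is
$$h_i(e_i,z)=\min\Bigl\{\ln\Bigl(1+\frac z{e_i+f_i}\Bigr),\ \frac{\Lambda z}{\ell_i},\ \Lambda\Bigr\}.$$
It is concave and nondecreasing in $z$, vanishes at $0$, and lies in $[0,\Lambda]$.

Call a partial allocation *regular* if every nonempty bundle has $v_i(A_i)\in[\ell_i,c_i/\delta]$. On such bundles the first term attains the minimum. Let $V(e)$ be the largest total gain of a regular allocation. Let $V_H(e)$ be the largest total gain of any partial allocation respecting the lists $H$.

**Lemma 1.**

(a) $\sum_gp_g\le2n/\delta^2$.

(b) $\mathbb E\bigl[\mathcal{NW}(A^{\rm OPT}(e),e)-\sum_i\ln(e_i+f_i)-V(e)\bigr]\le O(\delta\Lambda n)$.

(c) There is a random partial allocation, the *reserve*, drawn independently of $e$, with the following property. Fix $e$ and a partial allocation $A$. Let $A'$ follow the reserve on the goods it allocates and follow $A$ elsewhere. Then
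$$\mathbb E\,\mathcal{NW}(A',e)\ge\sum_i\ln\bigl(e_i+f_i+v_i(A_i)\bigr)-O(\delta\Lambda n).$$

Proofs not given in the text appear in the appendices.

We will twice use the following construction [23]. Suppose goods have nonnegative values and masses in $[0,1]$. Sort them by decreasing value and cut the mass into consecutive *buckets*. Each bucket is *full*, with mass one, except possibly the last. Let $\beta$ be the sum, over full buckets, of the least value in the bucket. No good in a bucket is worth more than the least value in the previous bucket, so:

- **(B1)** The mass-weighted total value is at most $\beta$ plus the largest value.
- **(B2)** Take one good from each full bucket and at most one from the partial bucket. Their value is at least $\beta$. Without the good from the first bucket, if any, it is at most $\beta$.

We also use the fact that a fractional matching in a bipartite graph is a convex combination of matchings.

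### 3.2 Welfare Guarantees for Shortlists

Consider a finite bipartite graph between goods and a set $S$ of *slots*, with edge weights $0\le w_{gs}\le p_g$, where $0<p_g\le1$. A *fractional assignment* is a nonnegative vector $y$ on the edges with $\sum_sy_{gs}\le1$ for every good. The *load* of slot $s$ is $L_s(y)=\sum_gw_{gs}y_{gs}$. Put $W=|S|+\sum_gp_g$.

The next lemma says that any random assignment can be rerouted onto a fixed sparse graph, provided we may first change its distribution slightly.

**Lemma 2.** Let $X$ be a random integral assignment with law $\mu$ and all loads at most $1$. Let $0<\eta<1$. There are a law $\nu$ with $\mathrm{KL}(\nu\|\mu)\le\eta W$, a fixed edge set with at most $7\eta^{-7}$ edges at each good, and fractional assignments $y(X)$ supported on that set, such that
$$\mathbb E_\nu\sum_s\bigl(L_s(X)-L_s(y(X))\bigr)^+\le3\eta W.$$

Independence of the endowments lets us undo the change of distribution.

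**Proposition 1.** There are lists $H$ of polynomial size with $\mathbb E[V-V_H]\le O(\delta\Lambda n)$.

*Proof.* For each agent $i$ and each power of two $t\in[\ell_i,2c_i/\delta)$, create slots as follows. Consider a good with $v_i(g)\le t$.

- If $v_i(g)/t<\delta$, join it to the *small slot* $(i,t,0)$ with weight $v_i(g)/t$.
- Otherwise round $v_i(g)/t$ down to a power $w$ of $1-\delta$, and join it to the slot $(i,t,w)$ with weight $w$.

All weights are at most $p_g$. Each agent has $O(\Lambda)$ values of $t$ and $O(\delta^{-2})$ values of $w$. With Lemma 1(a), this gives $W=O(\Lambda n/\delta^2)$.

Encode an allocation $A$ attaining $V(e)$ as an assignment $X(e)$. For a nonempty bundle $A_i$, use the least power of two $t\ge v_i(A_i)$. All loads are then at most $1$. Apply Lemma 2 with $\eta=\min\{1/2,\delta^2n/W\}$. Let $H_g$ consist of the owners of the slots joined to $g$ in the resulting edge set. These lists have polynomial size.

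To round $y(X)$, form buckets at each slot, using weights as values. Draw a matching of goods to buckets with the corresponding marginals, and call the resulting assignment $Y$. Every full bucket is matched.

At a slot that is not small, the number of goods received is the floor or the ceiling of its mean. The number assigned by $X$ is an integer, so rounding leaves the expected shortfall unchanged. At a small slot, (B1) and (B2) show that rounding adds at most $\delta$ to the shortfall. Each agent uses at most one small slot in $X$. Hence the total shortfall $D_i$ of $Y$ over agent $i$'s slots satisfies
$$\mathbb E_\nu\sum_iD_i\le3\eta W+\delta n\le 2\delta n.$$

Since $t<2v_i(A_i)$, agent $i$ receives value at least $(1-\delta-2D_i)v_i(A_i)$. By concavity her gain falls by at most $\Lambda(\delta+2D_i)$. Reweight the law of $e$ by the density $\frac{d\nu}{d\mu}(X(e))$, and call the new law $\nu$ as well. Its relative entropy is still at most $\delta^2n$. For $R=V-V_H$, we have shown
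$$\mathbb E_\nu R\le5\delta\Lambda n.$$

Changing one endowment changes each of $V$ and $V_H$ by at most $\Lambda$. Under the original product law, the bounded differences inequality [18] gives
$$\ln\mathbb E\exp\bigl(\lambda(\mathbb ER-R)\bigr)\le\lambda^2\Lambda^2n/2.$$
The entropy inequality $\mathbb E_\nu F\le\mathrm{KL}+\ln\mathbb E\exp F$ now yields
$$\lambda(\mathbb ER-\mathbb E_\nu R)\le\delta^2n+\lambda^2\Lambda^2n/2.$$
Taking $\lambda=\delta/\Lambda$ gives $\mathbb ER\le7\delta\Lambda n$. ∎

**Theorem 1.** Let $0<\varepsilon\le1/2$. Every $\rho$-bounded instance with independent endowments has shortlists of size $(\ln(2+\rho)/\varepsilon)^{O(1)}$ such that choosing the best allocation that respects them has loss at most $\varepsilon$.

*Proof.* Take the lists of Proposition 1. For each $e$, apply the reserve to an allocation attaining $V_H(e)$. By Lemma 1(b) and (c), the loss is $O(\delta\Lambda)$. Fix an outcome of the reserve that does at least as well as the average. Add its recipients to the lists, and put an arbitrary agent on any list that is still empty. ∎

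### 3.3 Welfare Guarantees for Committees

We now remove the need for coordination. We use two known results.

**Fact 1 (exponential weights [14]).** Suppose $k$ options receive payoffs in $[0,b]$ in each of $T$ rounds. There is a rule that starts from the uniform distribution and updates it from each round's payoffs. For every payoff sequence, its average payoff is at least that of the best option minus $O(b\sqrt{(\ln k)/T})$.

**Fact 2 (local matching [16, Theorem 1.3]).** In graphs with nonnegative edge weights and maximum degree $\Delta$, there is a randomized algorithm that uses $\mathrm{poly}(1/\xi,\log\Delta)$ rounds of communication between neighbors. It finds a matching whose expected weight is at least $1-\xi$ times the maximum.

**Theorem 2.** Let $0<\varepsilon\le1/2$. Every $\rho$-bounded instance with independent endowments has a committee rule of size $\exp\bigl((\ln(2+\rho)/\varepsilon)^{O(1)}\bigr)$ whose loss is at most
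$$\min\{1/\mathrm e,\ \ln(1+\rho)\}+\varepsilon.$$

*Proof.* We describe a short randomized bidding process on the shortlists. We then show that each good's recipient depends on few endowments, so that its committee can simulate the relevant part of the process.

*1. Limiting each agent's involvement.* Take the lists of Proposition 1, of polynomial size $k_0\ge1$, and put $P=2k_0/\delta^3$. Delete from all lists every agent $i$ with $\sum_{g:i\in H_g}p_g>P$. By Lemma 1(a), at most $\delta n$ agents are deleted, so $V_H$ falls by at most $\delta\Lambda n$. Ignore goods whose lists are empty. From now on, sums for agent $i$ run over the goods that list her.

Put $\gamma=\delta^3/(\Lambda^2P)$. Call a good *large* if $p_g\ge\gamma$, and *small* otherwise. Each agent is listed for at most $P/\gamma$ large goods.

Fix $e$. Until Step 5, expectations are over the coins of the process. Normalize by setting
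$$\omega_{ig}=\frac{v_i(g)}{e_i+f_i}\le\rho,\qquad K_i=\frac{\Lambda(e_i+f_i)}{\ell_i}.$$
The gain from normalized value $z$ is $\min\{\ln(1+z),K_iz,\Lambda\}$. Small goods satisfy $K_i\omega_{ig}\le\Lambda p_g$.

For a fractional allocation $x$, let $s_i(x)=\sum_{g\text{ small}}x_{ig}\omega_{ig}$. Agent $i$ can estimate this by sampling. One sample picks small good $g$ with probability $p_g/P$ and returns $x_{ig}\omega_{ig}P/p_g$. With the remaining probability it returns $0$. A sample is unbiased and at most $\Lambda P/K_i$. The average $\hat s_i$ of $J=\lceil\Lambda^2P^2/\delta^3\rceil$ independent samples therefore satisfies
$$\mathbb E\bigl[K_i^2(\hat s_i-s_i(x))^2\bigr]\le\delta^3.\tag{1}$$
A listed agent owns a slot, so $\ell_i\le2c_i/\delta\le2\mathrm e^\Lambda f_i$. Consequently $\hat s_i\le2P\mathrm e^\Lambda$ and $\ln(1+\hat s_i)=O(\Lambda)$.

*2. A linear upper bound on the gain.* Let $\phi(z)=z$ for $0\le z\le1$ and $\phi(z)=1+\ln z$ for $z\ge1$. For $a\ge1$, define
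$$\psi_i(a;x,s)=\ln a-1+\frac1a+\min\Bigl\{K_i,\frac1a\Bigr\}s+\sum_{g\text{ large}}x_{ig}\,\phi\Bigl(\frac{\omega_{ig}}a\Bigr).$$
This is $K_i$-Lipschitz in $s$. Write $\psi_i(a;x)=\psi_i(a;x,s_i(x))$, which is affine in $x$.

If $x$ is integral, then $\psi_i(a;x)$ is at least agent $i$'s gain. To see this, let $z$ be the normalized value of her large goods and let $s=s_i(x)$. The function $\phi$ is subadditive and satisfies $1+\ln y\le\phi(y)\le y$, so
$$\ln(1+s+z)\le\ln a-1+\frac{1+s}a+\sum_{g\text{ large}}x_{ig}\phi(\omega_{ig}/a).$$
This proves the claim if $1/a\le K_i$. Otherwise, the same inequality with $s=0$ gives $\psi_i(a;x)\ge\ln(1+z)+K_is$. That suffices because the gain is subadditive.

*3. Bidding.* Each good keeps a distribution $x_g^t$ over its list. In round $t=1,\dots,T$:

1. Each agent $i$ draws a fresh estimate $\hat s_i^t$ of $s_i(x^t)$.
2. She chooses the least $a_i^t\ge1$ that minimizes $\psi_i(a;x^t,\hat s_i^t)$.
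3. Her bid for $g$ is the coefficient of $x_{ig}$ in $\psi_i(a_i^t;x)$.
4. Each good updates its distribution by Fact 1, with the bids as payoffs.

Bids are at most $1+\ln\bar\rho\le\Lambda$ for large goods and at most $\Lambda p_g$ for small goods. Thus all bids for $g$ lie in $[0,\Lambda p_g/\gamma]$. By Lemma 1(a), a polynomial $T$ makes the errors in Fact 1 sum to at most $\delta n$. Comparing with an allocation that attains $V_H(e)$ and using Step 2, we get
$$\frac1T\sum_t\sum_i\psi_i(a_i^t;x^t)\ge V_H(e)-\delta n.$$
For every $a\ge1$, the choice of $a_i^t$ gives
$$\psi_i(a_i^t;x^t)\le\psi_i(a;x^t)+2K_i|\hat s_i^t-s_i(x^t)|.$$
Let $\bar x$ be the average of the $x^t$. Averaging over $t$ and using (1) gives
$$\mathbb E\sum_i\min_{a\ge1}\psi_i(a;\bar x)\ge V_H(e)-3\delta n.\tag{2}$$

*4. Rounding.* Allocate each small good independently according to $\bar x_g$. The normalized value that agent $i$ receives from them, multiplied by $K_i$, has variance at most $\Lambda^2\gamma P=\delta^3$.

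She draws a fresh estimate $\hat s_i$ of $s_i(\bar x)$ and sets $s_i^-=(\hat s_i-2\delta/K_i)^+$. By Chebyshev's inequality, her small goods are worth at least $s_i^-$ except with probability $2\delta$. Counting them as worth $s_i^-$ therefore overstates her expected log utility by at most $O(\delta\Lambda)$. Also $\mathbb E\,K_i|s_i^--s_i(\bar x)|\le3\delta$, so (2) gives
$$\mathbb E\sum_i\min_{a\ge1}\psi_i(a;\bar x,s_i^-)\ge V_H(e)-6\delta n.\tag{3}$$

Each agent now forms buckets of her large goods, with values $\omega_{ig}$ and masses $\bar x_{ig}$. Let $\beta_i$ be as in Section 3.1 and put $a_i=1+s_i^-+\beta_i$. Then $\ln a_i=O(\Lambda)$. Fix a polynomial $B$ that always exceeds $\ln a_i+1+\Lambda P/\gamma$.

Consider any matching of large goods to buckets. Let $x$ be the allocation it defines, let $U_i=1+s_i^-+\sum_{g\text{ large}}x_{ig}\omega_{ig}$, and let $d_i$ count agent $i$'s unmatched full buckets. We claim that
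$$\ln U_i\ge\psi_i(\mathrm ea_i;x,s_i^-)-1/\mathrm e-Bd_i.\tag{4}$$
If $d_i\ge1$, the right side is negative and $U_i\ge1$. If $d_i=0$, let $y$ be the value matched to her first bucket, or $0$ if there is none. By (B2), $U_i-y\le a_i\le U_i$. Moreover,
$$\psi_i(\mathrm ea_i;x,s_i^-)\le\ln a_i+\frac{U_i-y}{\mathrm ea_i}+\phi\Bigl(\frac y{\mathrm ea_i}\Bigr).$$
If $y>\mathrm ea_i$, the right side is at most $\ln y+1/\mathrm e\le\ln U_i+1/\mathrm e$. Otherwise it equals $\ln U_i+z/\mathrm e-\ln z$, where $z=U_i/a_i\in[1,1+\mathrm e]$. The convex function $z/\mathrm e-\ln z$ is at most $1/\mathrm e$ at both endpoints. This proves (4).

Give the edge between $g$ and a bucket of $i$ that contains it the weight $\phi(\omega_{ig}/(\mathrm ea_i))$, plus $B$ if the bucket is full. The sum of the right sides of (4) is the weight of the matching plus a term that does not depend on the matching. The fractional matching defined by $\bar x$ fills all full buckets, so at that point this affine expression equals
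$$\sum_i\psi_i(\mathrm ea_i;\bar x,s_i^-)-n/\mathrm e.$$
A maximum-weight matching does at least as well.

Every matching has weight at most $n(B+\Lambda)P/\gamma$. Fact 2, with polynomial $1/\xi$, therefore comes within $\delta n$ of the maximum in expectation. By (3),
$$\mathbb E\sum_i\ln U_i\ge V_H(e)-n/\mathrm e-7\delta n.\tag{5}$$

If $\ln(1+\rho)<1/\mathrm e$, use weight $B$ on edges to full buckets and $0$ on the others. Let $\bar U_i=1+s_i^-+\sum_{g\text{ large}}\bar x_{ig}\omega_{ig}$. By (B1), $\bar U_i\le a_i+\rho\le(1+\rho)a_i$. Also $\psi_i(\bar U_i;\bar x,s_i^-)\le\ln\bar U_i\le B$. Since $U_i\ge a_i$ whenever $d_i=0$,
$$\ln U_i\ge\psi_i(\bar U_i;\bar x,s_i^-)-\ln(1+\rho)-Bd_i.$$
Some matching fills all full buckets. Fact 2 thus gives (5) with $\ln(1+\rho)$ in place of $1/\mathrm e$.

*5. Forming the committees.* Apply the reserve, and give each leftover good to a fixed agent. Combining (5) with Proposition 1 and Lemma 1(b) and (c) bounds the loss by $\min\{1/\mathrm e,\ln(1+\rho)\}+O(\delta\Lambda)$.

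The sampling probabilities $p_g/P$ do not depend on $e$, and each lottery for a small good can be driven by one uniform random number. So all coins can be drawn before $e$. Fix an outcome of the coins that does at least as well as the average.

An agent's bids in one round now depend on her own endowment and on the current distributions of a fixed set of at most $P/\gamma+J$ goods. Suppose each $x_g^t$ depends on a fixed set of at most $N_t$ endowments. We may take
$$N_1=0,\qquad N_{t+1}=N_t+k_0\bigl(1+(P/\gamma+J)N_t\bigr).$$
Since $T$ is polynomial, each $\bar x_g$ depends on at most $\exp((\Lambda/\delta)^{O(1)})$ endowments.

The matching graph lies inside a fixed graph, which joins each large good to all of the at most $P/\gamma$ possible buckets of each agent on its list. That graph has polynomial degree. By Fact 2, the outcome at a good is determined by the edges and weights within a ball of polynomial radius. Each edge and weight is determined by one endowment and polynomially many fixed vectors $\bar x_g$.

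The recipient of $g$ thus depends on a fixed set of $\exp((\Lambda/\delta)^{O(1)})$ endowments. Let $C_g$ consist of their owners and the polynomially many possible recipients of $g$. ∎

## 4 Locality Trade-offs

We first show that the size must depend on $\rho$ and $\varepsilon$, and that some assumption such as independence is needed. Both propositions apply to shortlists and hence also to committees.

**Proposition 2.** For every $k$ and $\rho$, there is a $\rho$-bounded instance with independent endowments on which all shortlists of size $k$ have loss at least $\ln(1+\rho)/(12k)$.

*Proof.* Take one good, worth $1$ to each of $2k$ agents. Each agent is poor with probability $1/(2k)$ and otherwise rich. With probability at least $\frac12(1-\mathrm e^{-1/2})>\frac16$, somebody is poor but nobody on the list is. Total welfare then falls short by essentially $\ln(1+\rho)$. ∎

For $\rho\ge1$, the list size in Theorem 1 is therefore optimal up to a polynomial.

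**Proposition 3.** Let $n=2^d$ with $d\ge2$. There is a $\rho$-bounded instance with $n$ agents and correlated endowments on which all shortlists of size at most $d/4$ have loss at least $\frac19\ln(1+\rho)$.

*Proof.* The agents are the vertices of $\{0,1\}^d$. Place a good at each vertex of odd parity, worth $1$ to that vertex and its neighbors and $0$ to the others. Draw a uniform coordinate $j$. Agents whose $j$th coordinate is $0$ are poor, and the rest are rich.

The optimum can give every good to a different poor agent who values it. Odd poor agents take their own goods, and even poor agents take the goods across direction $j$.

Each of the $n/4$ goods with $j$th coordinate $1$ is valued by only one poor agent, its neighbor in direction $j$. A list of size $d/4$ contains that neighbor for at most a quarter of the values of $j$. There are $n/2$ lists, so in expectation at most $n/8$ of these goods can reach that agent. No good adds more than $\ln(1+\rho)$. The loss is thus at least $\frac18\ln(1+\rho)$, less a negligible contribution from the rich. ∎

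The last result shows that the constant loss in Theorem 2 cannot be removed by enlarging the committees.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $k$, there is a $2$-bounded instance with independent endowments on which every committee rule of size $k$ has loss greater than $c$.

In the proof, endowments encode the right side of a sparse linear system over $\mathbb F_2$. A near-optimal allocation must nearly solve the system, and functions of boundedly many endowments cannot do so.

## 5 Conclusion

When endowments are independent and single goods have bounded relative value, a planner who knows the valuations and the prior never needs to learn who is poor. She can decide in advance who should decide. Groups whose size does not grow with the population then lose little more than $1/\mathrm e$ per agent, and almost nothing when goods are small.

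Our committees are far too large for practice, and we have not shown how to construct them efficiently. We also give no envy or incentive guarantee. It remains open whether polynomial-size committees suffice, and where the best achievable loss lies between the constant of Theorem 3 and $1/\mathrm e$.

## Appendix A Proofs from Section 3

### A.1 Proof of Lemma 1

**(a)** If $j$ owns $g$ in $A^{\rm OPT}(e)$, let $\pi_g=v_j(g)/u_j$. Then $\sum_g\pi_g\le n$. Moving $g$ to another agent $i$ cannot raise the product of utilities, so
$$\frac{v_i(g)}{u_i+v_i(g)}\le\pi_g.$$
This also holds for $i=j$. Choose $i$ to maximize $v_i(g)/b_i$. With probability at least $\delta$ we have $u_i\le b_i$, and then
$$\pi_g\ge\tfrac12\min\{1,v_i(g)/b_i\}\ge\delta p_g/2.$$
Hence $\mathbb E\pi_g\ge\delta^2p_g/2$. Sum over $g$.

**(b)** Empty every optimal bundle whose value lies outside $[\ell_i,c_i/\delta]$. The result is regular. An agent who keeps her bundle has $\ln u_i\le\ln(e_i+f_i)+h_i(e_i,t_i)$.

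For the other agents we must bound $\ln\frac{e_i+t_i}{e_i+f_i}$. This is nonpositive if $t_i\le f_i$, which holds almost surely when $c_i=0$. If $t_i>f_i$, it is at most $\ln(t_i/f_i)$, and there are three cases.

- If $t_i>c_i/\delta$, it is at most $\Lambda+\delta t_i/c_i$. By Markov's inequality this case contributes at most $\delta\Lambda+\delta$ in expectation.
- If $t_i\le c_i/\delta$ and $u_i<b_i$, it is at most $\Lambda$. This case has probability at most $\delta$.
- Otherwise $t_i<\delta b_i\le\delta u_i$, and it is at most $-\ln(1-\delta)\le2\delta$.

**(c)** Independently for each good, with probability $\delta$, reserve it for an agent drawn from the law of its owner in $A^{\rm OPT}$.

Fix agent $i$ and put $a=v_i(A_i)$. Let $Y$ be her value for the goods reserved for her, and let $Z$ be her value for all reserved goods in $A_i$. Her new utility is $e_i+a-Z+Y$, and
$$\ln\frac{e_i+f_i+a}{e_i+a-Z+Y}\le\frac{f_i}{e_i+Y}+\ln\frac{e_i+a}{e_i+a-Z}.$$
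Both $Y$ and $Z$ are sums of independent variables in $[0,\bar\rho e_i]$. Their means are $\delta c_i$ and $\delta a$, and each variance is at most $\bar\rho e_i$ times the mean.

The first term vanishes if $c_i=0$. Otherwise Chebyshev's inequality gives $\Pr(Y<\delta c_i/2)\le4\bar\rho e_i/(\delta c_i)$. So the first term has expectation at most $f_i(2+4\bar\rho)/(\delta c_i)\le6\delta$.

The second term vanishes if $a=0$. Otherwise it is at most $2Z/a$ when $Z\le a/2$, and always at most $\ln(1+a/e_i)$. By the inequalities of Markov and Chebyshev,
$$\Pr(Z>a/2)\le2\delta\min\{1,8\bar\rho e_i/a\}.$$
Since $\ln(1+z)/z$ is decreasing, the second term has expectation at most $2\delta+2\delta\ln(1+8\bar\rho)=O(\delta\Lambda)$. ∎

### A.2 Proof of Lemma 2

Put $p_s=1$ for every slot, so that $W=\sum_{j\in G\cup S}p_j$. Let $\tau=\eta^7$. For an edge set $F$, measure the use of edges outside $F$ by
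$$\sigma_g=\sum_{s:(g,s)\notin F}X_{gs},\qquad\sigma_s=\sum_{g:(g,s)\notin F}w_{gs}X_{gs}.$$
These variables lie in $[0,1]$. For a law $\nu$ on the finite support of $\mu$, write $m_j=\mathbb E_\nu\sigma_j$ and $q_{gs}=\mathbb E_\nu X_{gs}$.

*1. Choosing the law and the frequent edges.* By compactness, we may choose $(\nu,F)$ to maximize
$$\Psi(\nu,F)=\sum_{j\in G\cup S}p_jm_j^2-5\sum_gp_gm_g-\tau\sum_{(g,s)\in F}p_g-\frac6\eta\mathrm{KL}(\nu\|\mu).$$
The first two terms together lie in $[-5W,W]$. Comparison with $(\mu,F)$ gives $\mathrm{KL}(\nu\|\mu)\le\eta W$.

Adding an edge $(g,s)$ to $F$ lowers the first term by at most $4p_gq_{gs}$. It therefore changes $\Psi$ by at least $p_g(q_{gs}-\tau)$. Removing an edge changes $\Psi$ by at least $p_g(\tau-5q_{gs})$. By maximality, $q_{gs}\le\tau$ outside $F$ and $q_{gs}\ge\tau/5$ on $F$. In particular, $F$ has at most $5/\tau$ edges at each good.

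Next let $f$ be a function of $X$ with $\mathbb E_\nu f=0$, and perturb $\nu$ to $(1+tf)\nu$. The second derivative of $\Psi$ at $t=0$ is nonpositive, so
$$2\sum_jp_j(\mathbb E_\nu f\sigma_j)^2\le\frac6\eta\,\mathbb E_\nu f^2.$$
Take $f=\sum_ja_j(\sigma_j-m_j)$ for arbitrary real $a_j$. Then $\mathbb E_\nu f^2=\sum_ja_j\mathbb E_\nu f\sigma_j$, and Cauchy–Schwarz gives
$$\mathrm{Var}_\nu\Bigl(\sum_ja_j\sigma_j\Bigr)\le\frac3\eta\sum_j\frac{a_j^2}{p_j}.\tag{6}$$

*2. Rerouting the rare edges.* From now on $X\sim\nu$, and sums over edges exclude $F$. For each good make $D=\lceil\eta^{-6}\rceil$ draws, all independent of one another and of $X$. A draw picks edge $(g,s)\notin F$ with probability $q_{gs}$, and picks nothing with the remaining probability. Let $\hat q_{gs}$ be the fraction of that good's draws that pick $(g,s)$. Together with $F$, the drawn edges number at most $7\eta^{-7}$ at each good.

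Let $r_j=\sigma_j/\max\{m_j,\eta\}$, so that $0\le r_j\le1/\eta$ and $\mathbb Er_j\le1$. Define
$$y_{gs}=\begin{cases}X_{gs}&(g,s)\in F,\\ \hat q_{gs}\,r_gr_s&(g,s)\notin F.\end{cases}$$
Outside $F$, the mass at good $g$ is $r_g\alpha_g$ and the load at slot $s$ is $r_s\alpha_s$, where
$$\alpha_g=\sum_s\hat q_{gs}r_s,\qquad\alpha_s=\sum_gw_{gs}\hat q_{gs}r_g.$$

We have $\sum_sq_{gs}^2\le\tau$ and $\sum_gw_{gs}^2q_{gs}^2/p_g\le\tau m_s\le\tau$. By (6), the variance of $\mathbb E[\alpha_j\mid X]$ is at most $3\tau/\eta^3$ for every vertex $j$. Given $X$, the variance due to sampling is at most $m_j/(D\eta^2)\le\eta^4$. Hence $\mathrm{Var}(\alpha_j)\le4\eta^4$, and
$$\mathbb E\bigl[r_j|\alpha_j-\mathbb E\alpha_j|\bigr]\le2\eta.\tag{7}$$

*3. Counting the shortfall.* The shortfall at slot $s$ is $(\sigma_s-r_s\alpha_s)^+$. If $m_s<\eta$, its expectation is below $\eta$. Otherwise $\sigma_s=r_sm_s$ and $\mathbb Er_s=1$, so by (7) its expectation is at most $(m_s-\mathbb E\alpha_s)+2\eta$. The differences $m_s-\mathbb E\alpha_s$ are nonnegative, and
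$$\sum_s(m_s-\mathbb E\alpha_s)=\sum_{g,s}w_{gs}q_{gs}(1-\mathbb Er_g)\le\sum_{g:m_g<\eta}p_gm_g\le\eta\sum_gp_g.$$

It remains to make $y$ feasible. Since $\mathbb E\alpha_g\le m_g$ and $r_gm_g\le\sigma_g$, inequality (7) bounds the expected excess over $1$ of the total mass at $g$ by $2\eta$. Removing these excesses costs at most $2\eta\sum_gp_g$ in expected load.

The total expected shortfall is at most $2\eta|S|+3\eta\sum_gp_g\le3\eta W$. Fix draws that achieve this bound. ∎

## Appendix B Proof of Theorem 3

We use standard properties of random regular codes. There is $\beta_0>0$ such that, for all large $r$, there is a simple bipartite graph with $2r$ *variables* of degree $8$ and $r$ *checks* of degree $16$ satisfying the following.

- Every set $U$ of at most $\beta_0\cdot2r$ variables has at least $6|U|$ neighbors [22, Chapter 8].
- The $r\times2r$ incidence matrix $\Phi$ has rank $r-o(r)$ over $\mathbb F_2$ [20].

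For such a set $U$, at least $4|U|$ checks have exactly one neighbor in $U$. Writing $|\cdot|$ for Hamming weight, we get
$$|\Phi z|\ge4|z|\quad\text{whenever }|z|\le\beta_0\cdot2r.\tag{8}$$
We fix $k$ and let $r\to\infty$ through multiples of $4$.

*1. The instance.* The $n=3r$ vertices are the agents. Each edge is a good worth $1$ to its two endpoints. There are also $r$ goods worth $8$ to every variable, and $15r/4$ goods worth $2$ to every check. All other values are zero.

Variables have endowment $9$. Check $j$ has endowment $1+\theta_j$, where $\theta\in\{0,1\}^r$ is uniform. The instance is $2$-bounded. If every good goes to someone who values it, the expected total utility is $51r=17n$.

*2. The optimum.* Draw $x\in\mathbb F_2^{2r}$ uniformly. Set $\theta=\Phi x$ on a basis of the rows, and draw its other $o(r)$ bits independently and uniformly. Then $\theta$ is uniform.

A variable $i$ with $x_i=0$ keeps her eight edges. A variable with $x_i=1$ gives them to the checks and requests one good worth $8$. A check $j$ in the basis receives $y_j\equiv\theta_j\pmod2$ edges and requests $(16-y_j-\theta_j)/2$ goods worth $2$. Each of these agents has utility $17$ if her request is met.

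Since $|x|$ and $|\theta|$ have standard deviation $O(\sqrt r)$, requests exceed supply by $o(n)$ in expectation. All utilities are at least $1$. The expected optimum is therefore at least $n\ln17-o(n)$.

*3. A good rule nearly solves the system.* By strict concavity, there is an absolute $c_1>0$ such that every positive integer $u$ satisfies
$$\ln u\le\ln17+\frac{u-17}{17}-c_1\mathbf 1[u\ne17].$$
Call an edge *wasted* if it goes to neither endpoint. Each wasted edge lowers total utility by $1$. For a rule of loss at most $c$, the expected number of wasted edges and of agents with utility other than $17$ is thus $O(cn)+o(n)$.

Let $x_i(\theta)=1$ if variable $i$ receives none of her edges, and $x_i(\theta)=0$ otherwise. A variable with utility $17$ holds all her edges or none. Suppose that check $j$ and its neighbors have utility $17$ and that none of its edges is wasted. Then $(\Phi x)_j=\theta_j$. Hence
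$$\mathbb E\,|\Phi x(\theta)+\theta|\le\zeta r,\qquad\text{where }\zeta=O(c)+o(1).\tag{9}$$

Each $x_i$ depends on at most $8k$ bits. Only $O(k\sqrt r)$ bits are used by more than $\sqrt r$ variables. Replace these bits, as inputs to $x$, by constants chosen by averaging. This preserves (9) after an $o(1)$ change in $\zeta$. Each variable now shares an input with at most $8k\sqrt r$ others.

*4. Such a solution is impossible.* We interpolate between inputs, as in overlap-gap arguments [15]. Let $\mathsf h$ be binary entropy. Fix an absolute constant $0<\beta<\min\{\beta_0/2,1/100\}$ with $\mathsf h(5\beta)>2\mathsf h(\beta)$. Choose $c$ so small that, for large $r$,
$$\zeta\le\beta\qquad\text{and}\qquad\mathsf h(2\zeta)<\mathsf h(5\beta)-2\mathsf h(\beta).$$
This choice does not depend on $k$.

Let $\xi\in\mathbb F_2^r$ have independent bits of mean $s$, independent of $\theta$, and put $z=x(\theta)+x(\theta+\xi)$. Both inputs are uniform, so (9) gives
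$$\mathbb E|\Phi z+\xi|\le2\zeta r.$$
At $s=0$ we have $z=0$. At $s=1/2$ we have $8\,\mathbb E|z|\ge\mathbb E|\Phi z|\ge r/2-2\zeta r$, so $\mathbb E|z|>2\beta r$. By continuity, some $s\le1/2$ gives $\mathbb E|z|=2\beta r$.

The limited sharing of inputs gives $\mathrm{Var}|z|=O(kr^{3/2})$. Thus $|z|=2\beta r+o(r)$ with probability $1-o(1)$. By (8), $\mathbb E|\Phi z|\ge8\beta r-o(r)$. It follows that $s\ge8\beta-2\zeta-o(1)\ge5\beta$.

Finally, $z$ and $\Phi z+\xi$ together determine $\xi$. Subadditivity and concavity of entropy give
$$r\,\mathsf h(5\beta)\le r\,\mathsf h(s)\le2r\,\mathsf h(\beta)+r\,\mathsf h(2\zeta),$$
which contradicts the choice of $c$. ∎
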